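\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{\bf A Weyl law with bounded remainder for the Riccati operator\\ of a solid floating in an unbounded viscous fluid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
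We study the Riccati operator of the infinite horizon LQR problem introduced by Tucsnak and Xu, in which a solid with vertical walls moves vertically in an unbounded fluid governed by the linearized viscous Saint-Venant equations. We ask what rank is needed to approximate this operator, in norm, with accuracy $\eps$. For exponentially stable analytic systems with a scalar output, a rank of order $\log^2(1/\eps)$ is known to suffice. We prove that here, for every fixed viscosity $\mu>0$, the least rank is
$$\frac{2}{\pi\mu\sqrt\eps}+c\log^2\frac K\eps+O(1),$$
where $c=1/(3\pi^2)$ on the energy space and $c=1/(5\pi^2)$ on the $H^1$ state space. The constant $K$ is explicit and contains the natural frequency of the solid. Hence the eigenvalues decay only like $n^{-2}$, and they determine both the viscosity and this frequency.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec1}

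This work concerns the optimal cost of a control problem for a rigid body floating in a shallow viscous fluid of infinite horizontal extent. The mathematical theory of floating bodies goes back to John \cite{John} and has been renewed by Lannes \cite{Lannes}. The viscous model used below is due to Maity, San Mart\'in, Takahashi and Tucsnak \cite{MSTT}. Its input-output properties on the whole line were studied by Vergara-Hermosilla, Matignon and Tucsnak \cite{VMT}. Tucsnak and Xu \cite{TX} then formulated an infinite horizon LQR problem for it and expressed the optimal control through the minimal solution of an algebraic Riccati equation.

The solid has unit mass and vertical walls, and it moves vertically above $\cI=[-a,a]$, where $a>0$. We put $\cE=\R\setminus\cI$ and we write $\mu>0$ for the viscosity. The unknowns are the surface elevation $h$, the flux $q$, the position $H$ of the solid and the pressure $p$, which vanishes on $\cE$. The control $u$ is a vertical force. The linearized equations are
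\begin{align}
&\partial_t h+\partial_x q=0 &&(x\in\R),\label{S1}\\
&\partial_t q+\partial_x h-\mu\,\partial_x^2q=0 &&(x\in\cE),\\
&h=H,\qquad \partial_t q+\partial_x p=0 &&(x\in\cI),\\
&q\ \text{ and }\ h+p-\mu\,\partial_xq\ \text{ are continuous} &&(x=\pm a),\\
&\ddot H=\int_\cI p\dd x+u,\label{S2}
\end{align}
and the quantity to be minimized over $u\in L^2(0,\infty)$ is
$$J(u,\mathbf z)=\int_0^\infty\left(|u(t)|^2+|\dot H(t)|^2\right)\dd t,$$
where $\mathbf z$ is the initial value of $(h,q)$.

We use two state spaces. The energy space $X_0$ consists of the pairs $(h,q)\in L^2(\R)^2$ such that $h$ is a constant $H$ on $\cI$ and $q$ is affine on $\cI$. Its norm is given by
$$\|(h,q)\|_{X_0}^2=\int_\R\left(|h|^2+|q|^2\right)\dd x+|\ell(q)|^2,$$
where $\ell(q)=-q'|_\cI$ is the velocity of the solid. The space $X_1$ consists of those pairs for which, in addition, $h|_\cE\in H^1(\cE)$ and $q\in H^1(\R)$, with
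$$\|(h,q)\|_{X_1}^2=|H|^2+\|h\|^2_{H^1(\cE)}+\|q\|^2_{H^1(\cE)}+|q(-a)|^2+|q(a)|^2.$$
This is the state space $\mathcal W$ of \cite{TX}, with its product norm. For $j\in\{0,1\}$, the \emph{Riccati operator} $\Pi_j$ and the \emph{observability Gramian} $\cG_j$ are the bounded nonnegative operators on $X_j$ defined by
$$\langle\Pi_j\mathbf z,\mathbf z\rangle_{X_j}=\min_u J(u,\mathbf z),\qquad\qquad \langle\cG_j\mathbf z,\mathbf z\rangle_{X_j}=J(0,\mathbf z).$$
Thus $\Pi_1$ is the operator called $P_0$ in \cite{TX}. We use only this variational definition.

Large Riccati equations are usually solved by seeking an approximation of low rank. If $T$ is compact and nonnegative, with eigenvalues $\lambda_1(T)\geq\lambda_2(T)\geq\dots$, then the least rank of an operator within distance $\eps$ of $T$ is
$$N(\eps,T)=\#\{n\;|\;\lambda_n(T)>\eps\}.$$
For exponentially stable analytic systems with finitely many inputs and outputs, whose control and observation operators are not too unbounded, Opmeer \cite{Op15} proved that Gramians and Riccati operators satisfy $\lambda_n=O(e^{-c\sqrt n})$ with $c>0$. This means that $N(\eps)=O(\log^2(1/\eps))$. Earlier results are in Opmeer \cite{Op10} and in Grubi\v si\'c and Kressner \cite{GK}. On a finite horizon, Stillfjord \cite{Sti} obtained the same decay without any stability assumption. The system of \cite{TX} escapes all these results. Its semigroup is analytic and its output is scalar, but the horizon is infinite and the system is not exponentially stabilizable. This leads us to ask: \emph{does its Riccati operator still have low numerical rank, and what do the eigenvalues reveal about the fluid and the solid?}

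The first theorem determines this rank up to a bounded number. We denote by
\begin{equation}\label{omega0}
m=1+\frac{2a^3}{3},\qquad\qquad \omega_0=\sqrt{\frac{2a}{m}}
\end{equation}
the mass of the solid, added mass included, and its undamped natural frequency.

\begin{theorem}\label{th1}
Let $a,\mu>0$ and $j\in\{0,1\}$ be fixed, and set
$$K_j=\frac{\mu^{2j+2}\,\omega_0^4}{(2\pi)^{j+3/2}}.$$
Then $\Pi_j$ is compact and
\begin{equation}\label{weyl}
N(\eps,\Pi_j)=\frac{2}{\pi\mu\sqrt\eps}+\frac{1}{(2j+3)\pi^2}\log^2\frac{K_j}{\eps}+O(1)\qquad\qquad(\eps\to0^+).
\end{equation}
The same formula holds for $\cG_j$. The bound on the remainder may depend on $a$ and $\mu$.
\end{theorem}

The second theorem collects consequences of \eqref{weyl} which need more than its leading term.

\begin{theorem}\label{th2}
Under the assumptions of Theorem \ref{th1}, the following assertions hold.
\begin{enumerate}
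\item As $n\to\infty$,
$$\frac{1}{\sqrt{\lambda_n(\Pi_j)}}=\frac{\pi\mu}{2}\left(n-\frac{1}{(2j+3)\pi^2}\log^2\frac{K_j\pi^2\mu^2n^2}{4}\right)+O(1).$$
In particular, $\lambda_n(\Pi_j)\sim 4/(\pi\mu n)^2$.
\item Optimal control shifts the eigenvalues of the cost by a bounded number of places: there is an integer $n_0=n_0(a,\mu)$ such that
$$\lambda_{n+n_0}(\cG_j)\leq\lambda_n(\Pi_j)\leq\lambda_n(\cG_j)\qquad\qquad(n\geq1).$$
\item Two pairs $(a,\mu)$ give functions $N(\cdot,\Pi_j)$ with bounded difference if and only if they have the same $\mu$ and the same $\omega_0$.
\end{enumerate}
\end{theorem}

The three orders in \eqref{weyl} have the following heuristic meaning. A long wave of wave number $k$, starting at distance $x$ from the solid, costs about $k^2e^{-\mu k^2x}$ times its squared norm. The region of the half-plane $x>0$, $k\in\R$ where this cost exceeds $\eps$ has area $4/(\mu\sqrt\eps)$, and division by $2\pi$ gives the first term. The term in $\log^2(1/\eps)$ comes from short overdamped waves and depends on no physical parameter. The solid first appears in the coefficient of $\log(1/\eps)$.

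Our proof turns the question into one on the embedding of a Hardy space in a weighted $L^2$ space. The study of such embeddings for measures which reach the boundary at one point was begun by Parfenov \cite{Par}. For Hankel operators, leading order asymptotics were found by Widom \cite{Wid} in the stretched exponential regime and by Pushnitski and Yafaev \cite{PY} in the power regime. In our problem the two regimes occur in the same operator. The main difficulty is to separate them with a bounded error, since the usual leading order arguments leave a remainder much larger than the logarithmic terms. We know of no earlier formula of this accuracy for an operator Riccati equation.

Section \ref{sec2} fixes the counting tools. Section \ref{sec3} diagonalizes the governing equations, and Section \ref{sec4} reduces the problem to a quadratic form on a strip. Both theorems are proved in Section \ref{sec5}, using two model problems which are treated in the Appendix.

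\section{Some background on counting functions and Hardy spaces}\label{sec2}

The \emph{index} $n_+(Q)$ of a Hermitian form $Q$ is the supremum of the dimensions of the subspaces on which $Q$ is positive definite. For a bounded nonnegative operator $T$, the index of $\langle Tg,g\rangle-\eps\|g\|^2$ is the rank of the spectral projection of $T$ on $(\eps,\infty)$. If this rank is finite for all $\eps>0$, then $T$ is compact and the rank is $N(\eps,T)$. The index of bounded forms is additive under direct sums. We shall constantly use the following rule, in which $\mathcal T$ is any linear map:
\begin{equation}\label{rule}
Q_1[g]\leq Q_2[\mathcal Tg]\ \text{ on a subspace of codimension }d\quad\Longrightarrow\quad n_+(Q_1)\leq n_+(Q_2)+d.
\end{equation}

We denote by $\C_+$ the open right half-plane and by $\hat f$ the Laplace transform of $f\in L^2(0,\infty)$. These transforms form the Hardy space $H^2(\C_+)$, on which we have the Fej\'er--Riesz inequality
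\begin{equation}\label{FR}
\int_0^\infty|F(t)|^2\dd t\leq\frac12\int_\R|F(i\xi)|^2\dd\xi.
\end{equation}
We also use the Hardy space $H^2(\Sigma)$ of the strip $\Sigma=\{|\Im z|<\pi/2\}$. For a function $v$ on $\R$ we abbreviate
$$\int_{\partial\Sigma}v|g|^2=\int_\R v(x)\left(|g(x+\tfrac{i\pi}2)|^2+|g(x-\tfrac{i\pi}2)|^2\right)\dd x.$$

We set $F^\#(z)=\overline{F(\bar z)}$. A \emph{weight} on an open interval is a measurable function which lies between two positive constants on each compact subinterval. The letter $C$ stands for positive constants independent of the spectral parameter.

Finally, let $\cK(x)=(\pi^2+x^2)^{-1}$. Convolution with $\cK$ is the Fourier multiplier $e^{-\pi|t|}$. We record two elementary bounds:
\begin{equation}\label{schur}
e^{-x}\cK(x-y)\leq\frac{C}{(1+x+y)^2}\quad(x,y\geq0),\qquad
\iint_{\R^2}\frac{|g(x)g(y)|\dd x\dd y}{(1+|x|+|y|)^2}\leq2\int_\R\frac{|g|^2\dd x}{1+|x|}.
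\end{equation}

\section{Operator form of the governing equations and spectral representation}\label{sec3}

In this section we show that the system is a direct integral of damped oscillators, and we express the two counting functions on $H^2(\C_+)$.

Write $X_0=\mathcal H_1\times\mathcal H_2$, according to the components $h$ and $q$, and define $b\in\mathcal H_2$ by $\ell(q)=\langle q,b\rangle$. Let $Dq=q'$, with domain $\mathcal H_2\cap H^1(\R)$ and values in $\mathcal H_1$. This operator is closed and densely defined. The domain of $D^*$ is $\{h\in\mathcal H_1\;|\;h|_\cE\in H^1(\cE)\}$, and both $D$ and $D^*$ are injective.

By \eqref{S1}--\eqref{S2} we have $\partial_tq+\partial_x(h+p-\mu\partial_xq)=0$ on the whole line. We test this identity with $\phi\in\mathcal D(D)$ and use $\int p\,\bar\phi'\dd x=-(\ddot H-u)\overline{\ell(\phi)}$. This gives
\begin{equation}\label{abstract}
\dot h=-Dq,\qquad \dot q=D^*(h-\mu Dq)+bu,\qquad \dot H=\langle q,b\rangle.
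\end{equation}

\begin{lemma}\label{lemeasure}
The spectral measure $\varrho$ of $|D|=(D^*D)^{1/2}$ associated with $b$ is
$$\dd\varrho(k)=\frac{k^2\dd k}{\pi\left[(1-k^2/\omega_0^2)^2+a^2k^2\right]}\qquad\qquad(k>0).$$
Moreover, $\int k^{-2}\dd\varrho=1/(2a)$.
\end{lemma}

\begin{proof}
For $s>0$, let $q=(D^*D+s^2)^{-1}b$ and $c=\ell(q)>0$. By symmetry $q$ is odd, and $q''=s^2q$ on $\cE$. Hence $q=-cx$ on $\cI$ and $q=-ca\,e^{-s(x-a)}$ for $x>a$. The identity $\|Dq\|^2+s^2\|q\|^2=c$ then becomes $c\,(ms^2+2a^2s+2a)=1$. By analytic continuation,
\begin{equation}\label{stieltjes}
\int_0^\infty\frac{\dd\varrho(k)}{k^2+s^2}=\frac1{ms^2+2a^2s+2a}\qquad\qquad(s\in\C_+).
\end{equation}
The right-hand side is continuous on $\overline{\C_+}$. By Stieltjes inversion, $\varrho$ is absolutely continuous with density $\frac2\pi\Re\frac{ik}{2a-mk^2+2ia^2k}$, which is the stated one. The last assertion follows by letting $s\to0^+$.
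\end{proof}

Let $D=U|D|$ be the polar decomposition, in which $U$ is unitary. We identify the cyclic subspace of $|D|$ generated by $b$ with $L^2(\varrho)$, so that $b$ becomes the constant $1$. By \eqref{abstract}, the projections $\alpha,\beta$ of $-U^*h$ and $q$ on this subspace satisfy
\begin{equation}\label{modes}
\frac{\rm d}{{\rm d}t}\begin{bmatrix}\alpha\\ \beta\end{bmatrix}=A_k\begin{bmatrix}\alpha\\ \beta\end{bmatrix}+\begin{bmatrix}0\\ u\end{bmatrix},\qquad A_k=\begin{bmatrix}0&k\\-k&-\mu k^2\end{bmatrix},\qquad \dot H=\int\beta\dd\varrho.
\end{equation}
The orthogonal components solve the same differential equation with $u=0$ and do not contribute to $\dot H$. Since the matrices $e^{tA_k}$ are contractions, these formulas extend the solutions of \eqref{S1}--\eqref{S2} continuously to all data in $X_0$.

The norm of $X_1$ is equivalent to the graph norm $(\|(h,q)\|_{X_0}^2+\|D^*h\|^2+\|Dq\|^2)^{1/2}$. The two norms are equal on the subspace of codimension five where $H$, $q(\pm a)$ and the exterior traces of $h$ at $\pm a$ vanish. By \eqref{rule}, passing from one to the other changes the counting functions by at most five. \emph{In proving Theorem \ref{th1} we may therefore use the graph norm on $X_1$, and we do so.} The squared norm of $(\alpha,\beta)$ in $X_j$ is then $\int(1+k^2)^j(|\alpha|^2+|\beta|^2)\dd\varrho$.

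From now on $j$ is fixed, and we set
$$\gamma=j+\tfrac32,\qquad \nu=\tfrac\mu2,\qquad \zeta_\pm=\nu\pm\sqrt{\nu^2-\kappa^2}\qquad(\kappa>0).$$
For $\kappa>\nu$ this means $\zeta_\pm=\nu\pm i\xi$, where $\xi=\sqrt{\kappa^2-\nu^2}$. For $\Phi\in H^2(\C_+)$ we define
$$\Delta=\frac{\Phi(\zeta_+)-\Phi(\zeta_-)}{\zeta_+-\zeta_-},\qquad S=\Phi(\zeta_+)+\zeta_-\Delta,\qquad
\mathfrak a[\Phi]=\int_0^\infty\rho(\kappa)\left(|S|^2+\kappa^2|\Delta|^2\right)\dd\kappa,$$
where
\begin{equation}\label{rho}
\rho(\kappa)=\frac{\kappa^2}{\pi\left[(\kappa^2-\omega_0^{-2})^2+a^2\kappa^2\right]}\left(\frac{\kappa^2}{1+\kappa^2}\right)^{j}.
\end{equation}

\begin{proposition}\label{prhalf}
The operators $\Pi_j$ and $\cG_j$ are bounded. There is $c_0>0$ such that, with $v_0(\eta)=1+c_0\eta^2(1+\eta^2)^{-2}$, we have for every $\eps>0$
$$n_+\Big(\mathfrak a[\Phi]-\frac\eps{2\pi}\int_\R v_0|\Phi(i\eta)|^2\dd\eta\Big)\leq N(\eps,\Pi_j)\leq N(\eps,\cG_j)=n_+\Big(\mathfrak a[\Phi]-\frac\eps{2\pi}\int_\R|\Phi(i\eta)|^2\dd\eta\Big).$$
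\end{proposition}

\begin{proof}
Write $\dot H=\Psi\mathbf z+\mathbb Fu$. If $u=0$, then $\partial_t(|\alpha|^2+|\beta|^2)=-2\mu k^2|\beta|^2$, while $2a|\dot H|^2\leq\int k^2|\beta|^2\dd\varrho$ by Lemma \ref{lemeasure}. Hence $\Psi:X_j\to L^2(0,\infty)$ is bounded.

By \eqref{modes}, the transfer function of $\mathbb F$ is $G(s)=\int s\,(s^2+k^2(1+\mu s))^{-1}\dd\varrho$. By \eqref{stieltjes},
$$\frac1{G(s)}=ms+\frac{2a}s+2a\mu+2a^2\sqrt{1+\mu s},$$
in agreement with the resolvent computations of \cite{TX}. The real part of this expression is at least $2a\mu$ on $\C_+$, so $\mathbb F$ is bounded on $L^2(0,\infty)$. Its behaviour at $0$ and at $\infty$ shows that $1+|G(i\eta)|^2\leq v_0(\eta)$ for some $c_0$.

Completing the square gives the classical factorizations (see Salamon \cite{Sal} and \cite{Op15,Sti})
$$\cG_j=\Psi^*\Psi,\qquad\qquad\Pi_j=\Psi^*(I+\mathbb F\mathbb F^*)^{-1}\Psi.$$
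Operators of the form $T^*T$ and $TT^*$ have the same counting function. Thus $N(\eps,\cG_j)$ is the index of $\|\Psi^*f\|^2-\eps\|f\|^2$, and $N(\eps,\Pi_j)$ is that of $\|\Psi^*f\|^2-\eps(\|f\|^2+\|\mathbb F^*f\|^2)$. The map $f\mapsto\Phi(\zeta)=\zeta^{-1}\hat f(1/\zeta)$ is a bijection from $L^2(0,\infty)$ onto $H^2(\C_+)$. Since $v_0(-1/\eta)=v_0(\eta)$, it satisfies
$$\|f\|^2=\frac1{2\pi}\int_\R|\Phi(i\eta)|^2\dd\eta,\qquad \|f\|^2+\|\mathbb F^*f\|^2\leq\frac1{2\pi}\int_\R v_0|\Phi(i\eta)|^2\dd\eta.$$

It remains to check that $\|\Psi^*f\|^2=\mathfrak a[\Phi]$. Let $e_1,e_2$ be the canonical basis of $\C^2$. By \eqref{modes},
$$(\Psi^*f)(k)=(1+k^2)^{-j}\int_0^\infty f(t)e^{tA_k^*}e_2\dd t=(1+k^2)^{-j}\hat f(-A_k^*)e_2.$$
With $\kappa=1/k$, the matrix $M=(-A_k^*)^{-1}=\left[\begin{smallmatrix}\mu&-\kappa\\ \kappa&0\end{smallmatrix}\right]$ has eigenvalues $\zeta_\pm$. Hence $\Phi(M)=\Phi(\zeta_+)I+\Delta\,(M-\zeta_+I)$ and
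$$\hat f(-A_k^*)e_2=\Phi(M)Me_2=-\kappa\,\Phi(M)e_1=-\kappa\,(Se_1+\kappa\Delta e_2).$$
We conclude by Lemma \ref{lemeasure} and the change of variable $k=1/\kappa$.
\end{proof}

\section{Reduction to a problem on a strip}\label{sec4}

The form $\mathfrak a$ involves the values of $\Phi$ on a cross, made of the segment $(0,\mu)$ and the line $\Re\zeta=\nu$. We use the symmetry $\zeta\mapsto\mu-\zeta$ to fold this cross onto one line. The first step is to eliminate $S$.

\begin{lemma}\label{leS}
There are weights $w_\pm$ on $(0,\infty)$, satisfying
\begin{equation}\label{wpm}
w_\pm=\frac{\omega_0^4}{\pi}\kappa^{2\gamma+1}\left(1+O(\kappa^2)\right)\quad(\kappa\to0),\qquad w_\pm=\frac2\pi\left(1+O(\kappa^{-2})\right)\quad(\kappa\to\infty),
\end{equation}
such that, on a subspace of finite codimension of $H^2(\C_+)$,
$$\int_0^\infty w_-|\Delta|^2\dd\kappa\leq\mathfrak a[\Phi]\leq\int_0^\infty w_+|\Delta|^2\dd\kappa.$$
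\end{lemma}

\begin{proof}
For $\kappa>\nu$ and $\zeta=\nu+i\xi$, a direct calculation gives
$$|S|^2-\kappa^2|\Delta|^2=\Re\frac{\zeta\,\Phi(\zeta)\Phi^\#(\zeta)}{\zeta-\nu},\qquad
|\Phi(\zeta)|^2+|\Phi(\bar\zeta)|^2-4\xi^2|\Delta|^2=2\Re\big(\Phi(\zeta)\Phi^\#(\zeta)\big).$$
Both right-hand sides are even in $\xi$. Let $r(\xi)=O(\xi^{-2})$ be a real, even rational function without real poles. Assume that $\Phi$ vanishes at $\nu$ and, with multiplicities, at the poles of $r$ lying in $\Re\zeta>\nu$. Cauchy's theorem in this half-plane then yields
\begin{equation}\label{ident}
\int_0^\infty r|S|^2\dd\xi=\int_0^\infty r\kappa^2|\Delta|^2\dd\xi,\qquad
\int_\R r|\Phi(\nu+i\xi)|^2\dd\xi=4\int_0^\infty r\xi^2|\Delta|^2\dd\xi.
\end{equation}
We impose these finitely many conditions for the three functions
$$r_0=\frac1{(\xi^2+1)^2},\qquad r_-=\frac{\xi^2}{\pi(\xi^2+c)^2},\qquad r_+=\frac{\xi^2(\xi^2+c)}{\pi(\xi^2+1)^3}.$$
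Here $c$ is so large that $r_-\leq\rho\,\xi/\kappa$ for $\xi>0$ and $\rho\,\xi/\kappa\leq r_+$ for $\xi>1$, which is possible by \eqref{rho}. Since $\kappa\dd\kappa=\xi\dd\xi$, the lower bound follows with
$$w_-=\kappa^2\rho+\mathbf 1_{\kappa>\nu}\,r_-\kappa^3/\xi.$$

For the upper bound, let $\kappa_1=\sqrt{1+\nu^2}$. On $(\kappa_1,\infty)$ we estimate the integral of $\rho|S|^2$ by means of $r_+$ and \eqref{ident}. On $(0,\kappa_1)$ we use $|S|^2\leq2|\Phi(\zeta_+)|^2+2|\zeta_-\Delta|^2$ and $\rho\dd\kappa\leq C|{\rm d}\zeta_+|$. Applying \eqref{FR} to $\Phi(\nu+s)/(1+s)^2$, and then \eqref{ident}, we get
$$\int_0^{\kappa_1}\rho|\Phi(\zeta_+)|^2\dd\kappa\leq C\int_\nu^\mu|\Phi(t)|^2\dd t+C\int_0^1|\Phi(\nu+i\xi)|^2\dd\xi\leq C\int_0^\infty r_0\xi^2|\Delta|^2\dd\xi.$$
The upper bound therefore holds with
$$w_+=\kappa^2\rho+\mathbf 1_{\kappa<\kappa_1}\,2\rho|\zeta_-|^2+\mathbf 1_{\kappa>\nu}\left(r_+\kappa^3/\xi+Cr_0\kappa\xi\right).$$
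Both functions are weights. They satisfy \eqref{wpm} by \eqref{rho}, because $\zeta_-=O(\kappa^2)$ as $\kappa\to0$.
\end{proof}

Let $\varphi=\pi\zeta/\mu$. The function $\sin$ maps the strip $0<\Re\varphi<\pi$ onto $\C_+$, identifying exactly the points $\varphi$ and $\pi-\varphi$. To $\Phi\in H^2(\C_+)$ we can therefore associate a holomorphic function $g$ on $\Sigma$ by
\begin{equation}\label{fold}
\Gamma(\varphi)=\Phi(\zeta)-\Phi(\mu-\zeta),\qquad
g(z)=\frac{\sqrt{\sin\varphi}\,\sqrt{1+\sin\varphi}}{\cos\varphi}\,\Gamma(\varphi),\qquad e^z=2\sin\varphi.
\end{equation}

\begin{lemma}\label{lefold}
The map $\Phi\mapsto g$ is an isomorphism from $H^2(\C_+)$ onto $H^2(\Sigma)$, and
\begin{equation}\label{norm}
\frac\pi\mu\int_\R|\Phi(i\eta)|^2\dd\eta=\int_{\partial\Sigma}|g|^2-\cR[g],\qquad\text{where}\quad\cR[g]=\frac\pi\mu\int_\R|\Phi(\mu+i\eta)|^2\dd\eta.
\end{equation}
Moreover,
\begin{equation}\label{kernel}
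\cR[g]=\int_0^\infty\!\!\int_0^\infty\Big(\cK(x-y)+O\big((1+x+y)^{-2}\big)\Big)g(x)\overline{g(y)}\dd x\dd y,
\end{equation}
with a kernel independent of $g$.
\end{lemma}

\begin{proof}
Write $\Phi(\zeta)=\int_0^\infty e^{-\varphi t}\phi(t)\dd t$ with $\phi\in L^2(0,\infty)$. Then
\begin{equation}\label{PW}
\Gamma(\varphi)=\int_\R e^{-(\varphi-\pi/2)t}\operatorname{sgn}(t)\,e^{-\pi|t|/2}\phi(|t|)\dd t.
\end{equation}
By the Paley--Wiener theorem, $\Phi\mapsto\Gamma$ is an isomorphism onto the space of Hardy functions on $0<\Re\varphi<\pi$ which are odd about $\pi/2$. We also have $\int|\Gamma(i\sigma)|^2\dd\sigma=2\pi\int(1+e^{-2\pi t})|\phi|^2\dd t$.

For $\varphi=i\sigma$ we have $z=\log|2\sinh\sigma|\pm i\pi/2$ and $|g|^2=|\tanh\sigma|\,|\Gamma|^2$. Hence
\begin{equation}\label{isom}
|g|^2\,|{\rm d}z|=|\Gamma|^2\,|{\rm d}\sigma|\qquad\text{on the boundary.}
\end{equation}
In each of the two Hardy spaces on strips, the functions which are continuous up to the boundary and have Gaussian decay are dense. The map $\Gamma\mapsto g$ and its inverse send such functions to continuous functions with exponential decay, which lie in the other Hardy space. Together with \eqref{isom}, this proves the first assertion and \eqref{norm}.

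Let $\Gamma_0(\sigma)=\Gamma(\pi/2+i\sigma)$, an odd function. By \eqref{PW} and Plancherel's theorem,
$$\cR[g]=\tfrac12\langle\cK*\Gamma_0,\Gamma_0\rangle=\int_0^\infty\!\!\int_0^\infty\big(\cK(\sigma-\sigma')-\cK(\sigma+\sigma')\big)\Gamma_0(\sigma)\overline{\Gamma_0(\sigma')}\dd\sigma\dd\sigma'.$$
The half-line $\sigma>0$ corresponds to $x=\log(2\cosh\sigma)>\log2$. On it we have $\sigma=x+O(e^{-2x})$ and $\Gamma_0\dd\sigma=-i(1+2e^{-x})^{-1/2}g\dd x$. Since $|\cK'|\leq C\cK$, formula \eqref{kernel} follows from the first bound in \eqref{schur}.
\end{proof}

We call a pair $(W,v)$ of weights on $\R$ \emph{admissible} if
\begin{align}
&W=\frac{\pi^2}{\mu^2x^2}\left(1+O(x^{-2})\right),&&v=1+O(x^{-2})&&(x\to+\infty),\label{right}\\
&W=K_je^{\gamma x}\left(1+O(e^{x})\right),&&v=1+O(e^{2x})&&(x\to-\infty).\label{left}
\end{align}
For such a pair we consider on $H^2(\Sigma)$ the form
\begin{equation}\label{Q}
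Q_{\eps,W,v}[g]=\frac1\eps\int_\R W|g|^2\dd x+\cR[g]-\int_{\partial\Sigma}v|g|^2.
\end{equation}

\begin{proposition}\label{prstrip}
There are admissible pairs $(W_-,v)$ and $(W_+,1)$ such that
$$n_+(Q_{\eps,W_-,v})-C\leq N(\eps,\Pi_j)\leq N(\eps,\cG_j)\leq n_+(Q_{\eps,W_+,1})+C\qquad\qquad(\eps>0).$$
\end{proposition}

\begin{proof}
Under \eqref{fold}, both points $\zeta_\pm$ go to the real number $x$ given by $e^x=2\cos\big(\frac\pi\mu\sqrt{\nu^2-\kappa^2}\big)$. The map $\kappa\mapsto x$ is analytic from $(0,\infty)$ onto $\R$ and has a positive derivative, also at $\kappa=\nu$. At these points $|\Gamma|^2=|1-2e^{-x}|\,|g(x)|^2$. Therefore
$$\int_0^\infty w_\pm|\Delta|^2\dd\kappa=\frac\mu{2\pi^2}\int_\R W_\pm|g|^2\dd x,\qquad\qquad
W_\pm=\frac{\pi^2}{2\mu}\,\frac{1-2e^{-x}}{\kappa^2-\nu^2}\,w_\pm\,\frac{{\rm d}\kappa}{{\rm d}x},$$
and $W_\pm$ are weights. We have
\begin{align*}
&\kappa^2-\nu^2=\frac{\mu^2x^2}{\pi^2}\left(1+O(e^{-2x})\right),&&\frac{{\rm d}\kappa}{{\rm d}x}=\frac\mu\pi\left(1+O(x^{-2})\right)&&(x\to+\infty),\\
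&\kappa^2=\frac{\mu^2}{2\pi}e^x\left(1+O(e^x)\right),&&\frac{{\rm d}\kappa}{{\rm d}x}=\frac\kappa2\left(1+O(e^x)\right)&&(x\to-\infty).
\end{align*}
With \eqref{wpm}, this gives the behaviour of $W_\pm$ required in \eqref{right} and \eqref{left}. Indeed, the constant at $-\infty$ is $2\pi\omega_0^4\mu^{-3}(\mu^2/2\pi)^{\gamma+1}=K_j$.

Define $v(x)=v_0(\eta)$, where $e^x=2\sinh(\pi|\eta|/\mu)$. This weight satisfies \eqref{right} and \eqref{left}. If $\Phi$ has a double zero at $1$, then $\int v_0(\eta)\Phi(i\eta)\Phi^\#(\mu+i\eta)\dd\eta=0$ by Cauchy's theorem. For such $\Phi$, formula \eqref{isom} and $v_0\geq1$ give
$$\int_{\partial\Sigma}v|g|^2=\frac\pi\mu\int_\R v_0\left(|\Phi(i\eta)|^2+|\Phi(\mu-i\eta)|^2\right)\dd\eta\geq\frac\pi\mu\int_\R v_0|\Phi(i\eta)|^2\dd\eta+\cR[g].$$
The result now follows from Proposition \ref{prhalf}, Lemma \ref{leS}, \eqref{norm} and \eqref{rule}.
\end{proof}

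\section{The eigenvalue problem}\label{sec5}

The form \eqref{Q} behaves differently at the two ends of the strip. We compare it with two models, each of which has the same behaviour at both ends.

\subsection{Two model problems}

The proofs of the next two lemmas are given in Appendices A and B, respectively. The first model corresponds to the long waves, and it reduces to Bessel's equation.

\begin{lemma}\label{leA}
Let $c\in\R$ and let $W,v$ be weights on $\R$ with $W=x^{-2}(1+O(x^{-2}))$ and $v=1+O(x^{-2})$ as $|x|\to\infty$. Then, as $\Lambda\to\infty$, the form
$$\Lambda\int_\R W|g|^2\dd x+\langle\cK*g,g\rangle_{L^2(\R)}+c\int_\R\frac{|g|^2\dd x}{1+|x|}-\int_{\partial\Sigma}v|g|^2$$
on $H^2(\Sigma)$ has index $\frac4{\pi^2}\sqrt\Lambda+O(1)$.
\end{lemma}

The second model corresponds to the short waves.

\begin{lemma}\label{leB}
Let $\gamma>1$ and let $W,v$ be weights on $\R$ with $W=e^{-\gamma|x|}(1+O(e^{-|x|}))$ and $v=1+O(e^{-2|x|})$ as $|x|\to\infty$. Then, as $\Lambda\to\infty$, the form
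$$\Lambda\int_\R W|g|^2\dd x-\int_{\partial\Sigma}v|g|^2$$
on $H^2(\Sigma)$ has index $\frac{\log^2\Lambda}{\pi^2\gamma}+O(1)$.
\end{lemma}

The leading term in Lemma \ref{leB} is of the type found by Widom \cite{Wid} and by Laptev, Schimmer and Takhtajan \cite{LST}. For $W=1/(2\cosh\gamma x)$ and $v=1$, the formula was derived semiclassically by Mari\~no and Putrov \cite{MP}. We claim no novelty for it, and we include a proof because we need it for perturbed weights.

\subsection{Proof of Theorems \ref{th1} and \ref{th2}}

We add to the form its mirror image, and we then exchange two of the four ends by a holomorphic change of unknowns. This device is borrowed from the relative index theorem of Gromov and Lawson \cite{GL}, in the version of Bunke \cite{Bun}.

\begin{proposition}\label{prswap}
For every admissible pair $(W,v)$ we have
$$n_+(Q_{\eps,W,v})=\frac2{\pi\mu\sqrt\eps}+\frac1{2\gamma\pi^2}\log^2\frac{K_j}\eps+O(1)\qquad\qquad(\eps\to0^+).$$
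\end{proposition}

\begin{proof}
Write $Q=Q_{\eps,W,v}$ and $\check g(z)=g(-z)$. The form $Q[g_1]+Q[\check g_2]$ on $H^2(\Sigma)^2$ has index $2n_+(Q)$. The entire function
$$\vartheta(z)=\frac{\sqrt\pi}2\int_z^{\infty}e^{-t^2}\dd t$$
satisfies $\vartheta(-z)=\pi/2-\vartheta(z)$, and $|\vartheta(z)|\leq Ce^{-x^2}$ for $z\in\overline\Sigma$ with $x=\Re z\geq0$. Hence the formulas
$$g_1=f_1\cos\vartheta+f_2\sin\vartheta,\qquad\qquad g_2=f_1\sin\vartheta-f_2\cos\vartheta$$
define an automorphism of $H^2(\Sigma)^2$.

We first treat the local terms. For $x\geq0$, consider the matrix which sends the vector $(W(x)^{1/2}f_1,W(-x)^{1/2}f_2)$ to $(W(x)^{1/2}g_1,W(-x)^{1/2}g_2)$. Its determinant is $-1$. It equals $\operatorname{diag}(1,-1)+O(e^{-x^2/2})$, because $W(x)/W(-x)$ and its inverse grow at most exponentially. So both its singular values are $\exp O(e^{-x^2/2})$. For $x\leq0$ the same argument applies with the roles of $f_1$ and $f_2$ exchanged. With $E(x)=\exp(Ce^{-x^2/2})$, it follows that
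$$W(x)|g_1|^2+W(-x)|g_2|^2\quad\text{lies between}\quad E^{\pm1}\left(W(|x|)|f_1|^2+W(-|x|)|f_2|^2\right).$$
The same statement holds on $\partial\Sigma$ with $v$ in place of $W$.

We next treat the nonlocal terms. Put $F=|f_1|+e^{-x^2/2}|f_2|$ on $\R$. For $x\geq0$ we have $|g_1|\leq CF$ and $|g_1-f_1|\leq Ce^{-x^2/2}F$. For $x\leq0$ the same bounds hold for $g_2$. Moreover, $\cK(x-y)\leq C(1+|x|+|y|)^{-2}$ when $xy<0$. From \eqref{kernel} and \eqref{schur} we obtain
$$\big|\cR[g_1]+\cR[\check g_2]-\langle\cK*f_1,f_1\rangle\big|\leq C\int_\R\frac{F^2\dd x}{1+|x|}\leq C\int_\R\frac{|f_1|^2\dd x}{1+|x|}+C\int_\R W(-|x|)|f_2|^2\dd x.$$

Consequently $Q[g_1]+Q[\check g_2]$ lies between the two forms $Q_1^\pm[f_1]+Q_2^\pm[f_2]$, where
\begin{align*}
Q_1^\pm[f]&=\frac1\eps\int_\R E^{\pm1}W(|x|)|f|^2\dd x+\langle\cK*f,f\rangle\pm C\int_\R\frac{|f|^2\dd x}{1+|x|}-\int_{\partial\Sigma}E^{\mp1}v(|x|)|f|^2,\\
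Q_2^\pm[f]&=\Big(\frac1\eps\pm C\Big)\int_\R E^{\pm1}W(-|x|)|f|^2\dd x-\int_{\partial\Sigma}E^{\mp1}v(-|x|)|f|^2.
\end{align*}
By \eqref{right}, Lemma \ref{leA} applies to $Q_1^\pm$ with $\Lambda=\pi^2/(\mu^2\eps)$. By \eqref{left}, Lemma \ref{leB} applies to $Q_2^\pm$ with $\Lambda=K_j(\eps^{-1}\pm C)$. Hence
$$2n_+(Q)=\frac4{\pi\mu\sqrt\eps}+\frac1{\pi^2\gamma}\log^2\frac{K_j}\eps+O(1),$$
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Since $2\gamma=2j+3$, Propositions \ref{prstrip} and \ref{prswap} give \eqref{weyl} for both $\Pi_j$ and $\cG_j$. In particular their counting functions are finite, so both operators are compact.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $\lambda_n=\lambda_n(\Pi_j)$ and $t_n=\lambda_n^{-1/2}$. We have $N(\lambda_n,\Pi_j)<n\leq N(\eps,\Pi_j)$ for all $\eps<\lambda_n$. Thus \eqref{weyl} gives
$$n=\frac{2t_n}{\pi\mu}+\frac{\log^2(K_jt_n^2)}{(2j+3)\pi^2}+O(1).$$
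It follows that $t_n=\frac{\pi\mu n}2\big(1+O(n^{-1}\log^2n)\big)$. Inserting this in the logarithm proves the first assertion.

By Theorem \ref{th1}, there is $n_0$ such that $N(\eps,\cG_j)\leq N(\eps,\Pi_j)+n_0$ for all $\eps>0$. For $\eps=\lambda_n$ this yields $\lambda_{n+n_0}(\cG_j)\leq\lambda_n$. The other inequality in the second assertion holds because $\Pi_j\leq\cG_j$.

Finally, two functions of the form \eqref{weyl}, with the same $j$, have bounded difference if and only if they have the same $\mu$ and the same $K_j$. This is the third assertion.
\end{proof}

\section{Appendix}

\subsection{Appendix A}

\begin{proof}[Proof of Lemma \ref{leA}]
\emph{Step 1: reduction to a half-plane.} For large $C$, the functions $(1+x^2)W$ and $v$ lie between $\big(\frac{x^2+C}{x^2+1}\big)^{\pm1}$. By monotonicity we may thus assume that $W$ and $v$ are even and rational. Since $|c|(1+|x|)^{-1}\leq C\sqrt\Lambda\,W+\Lambda^{-1/2}$, our form lies between the two forms
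$$Q_\pm[g]=(\Lambda\pm C\sqrt\Lambda)\int_\R W|g|^2\dd x\pm\Lambda^{-1/2}\int_\R|g|^2\dd x+\langle\cK*g,g\rangle-\int_{\partial\Sigma}v|g|^2.$$
Split $g=g_++g_-$ according to the sign of the frequency, so that $g_+$ ranges over the Hardy space of the half-plane $\Im z>-\pi/2$. As the weights are rational, Cauchy's theorem shows that the mixed terms vanish once $g_+$ satisfies a fixed finite number of linear conditions. The reflection $z\mapsto-z$ exchanges the two summands. Thus $n_+(Q_\pm)$ is, up to $O(1)$, twice the index of the restriction of $Q_\pm$ to the functions $g_+$.

For these functions, the last two terms of $Q_\pm$ add up to
$$\int_\R(1-v)|g_+(x+\tfrac{i\pi}2)|^2\dd x-\int_\R v|g_+(x-\tfrac{i\pi}2)|^2\dd x.$$
The $L^2$ norm of a Hardy function on a horizontal line decreases as the line moves up. Applied to $g_+/(z+i)$ in the upper half-plane, this bounds the modulus of the first integral by $C\int_\R W|g_+|^2$. Applied to $g_+$, it bounds $\int_\R|g_+|^2$ by $C$ times the second integral. Hence $Q_\pm[g_+]$ lies between positive multiples of two forms $\mathfrak b_{\Lambda+O(\sqrt\Lambda)}[F]$, where $F(s)=g_+(is-\frac{i\pi}2)$ and
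$$\mathfrak b_\Lambda[F]=\frac1{2\pi}\int_\R\left(\Lambda W(x)|F(\tfrac\pi2+ix)|^2-v(x)|F(ix)|^2\right)\dd x\qquad\qquad(F\in H^2(\C_+)).$$
It now suffices to prove that $n_+(\mathfrak b_\Lambda)=\frac2{\pi^2}\sqrt\Lambda+O(1)$.

\emph{Step 2: a Sturm--Liouville count.} Fix $\delta>0$ and $c_1\in\R$, and define $T$ by $\Lambda e^{-\pi T}=\delta$. We claim that
\begin{equation}\label{SL}
\int_0^T\left((\Lambda e^{-\pi t}+c_1)|y|^2-|y'|^2\right)\dd t\quad\text{has index}\quad\frac2{\pi^2}\sqrt\Lambda+O(1)\quad\text{on }H^1_0(0,T).
\end{equation}
By Sturm's theorem, this index is the number of zeros in $(0,T)$ of a nontrivial solution of $y''+(\Lambda e^{-\pi t}+c_1)y=0$ with $y(0)=0$. In the variable $r=\frac2\pi\sqrt\Lambda e^{-\pi t/2}$, the function $Y=r^{1/2}y$ solves $Y''+(1+c_2r^{-2})Y=0$ on $(\frac2\pi\sqrt\delta,\frac2\pi\sqrt\Lambda)$, with $c_2=\frac14+\frac{4c_1}{\pi^2}$. Its Pr\"ufer angle has derivative $1+O(r^{-2})$, which proves \eqref{SL}.

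\emph{Step 3: the lower bound.} Choose $b_1>0$ with $W(x)(x^2+b_1^2)\geq1$ on $\R$, and note that $v(x)(x^2+b_1^2)\leq x^2+C$. For $y\in H_0^1(0,T)$ and $F=(s+b_1)\hat y$, Plancherel's theorem shows that $\mathfrak b_\Lambda[F]$ is at least the form in \eqref{SL} with $c_1=-C$.

\emph{Step 4: the upper bound.} Choose $b_2>0$ such that $r_2(s)=(s+b_2)(s+1)^{-2}$ satisfies $|r_2(\frac\pi2+ix)|^2\geq W(x)$ on $\R$. The function $v(x)|r_2(ix)|^{-2}$ is positive and equal to $x^2+O(1)$. Therefore, for some small $\delta>0$ and some large $b_3>0$,
$$v(x)|r_2(ix)|^{-2}\geq\delta+\frac{x^4}{x^2+b_3^2}\qquad\qquad(x\in\R).$$
Given $F$, define $y$ and $y_1$ by $\hat y=r_2F$ and $\hat y_1=\hat y/(s+b_3)$. Then $y=y_1'+b_3y_1$ and $y_1(0)=y_1'(0)=0$, and
$$\mathfrak b_\Lambda[F]\leq\int_0^\infty\left((\Lambda e^{-\pi t}-\delta)|y|^2-|y_1''|^2\right)\dd t\leq\int_0^T\left(\Lambda e^{-\pi t}|y|^2-|y_1''|^2\right)\dd t.$$
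Impose the two conditions $y_1(T)=y_1'(T)=0$. Then $y\in H_0^1(0,T)$ and, with norms in $L^2(0,T)$,
$$\|y'\|^2=\|y_1''\|^2+b_3^2\|y_1'\|^2,\qquad\qquad\|y\|^2=\|y_1'\|^2+b_3^2\|y_1\|^2.$$
Hence $\mathfrak b_\Lambda[F]$ is at most the form in \eqref{SL} with $c_1=b_3^2$. We conclude by \eqref{rule}.
\end{proof}

\subsection{Appendix B}

For bounded nonnegative functions $W,v$, we denote by $n(W,v)$ the index of $\int_\R W|g|^2-\int_{\partial\Sigma}v|g|^2$ on $H^2(\Sigma)$. We first show that localized changes of the weights have a bounded effect.

\begin{lemma}\label{leP}
Let $\beta>1$ and $C_0>0$, and let $d(x)$ be the distance from $x$ to a set of at most three real points $x_i$. If
$$W_1\leq W\exp(C_0e^{-d}),\qquad\qquad v_1\geq v\exp(-C_0e^{-\beta d}),$$
then $n(W_1,v_1)\leq n(W,v)+C$, where $C$ depends only on $\beta$ and $C_0$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the outer function on $\Sigma$ with $\log|\Omega|^2=C_0e^{-\beta d}$ on both boundary lines. It is bounded and has a bounded inverse. Since $\beta>1$, the Poisson formula gives
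$$\log|\Omega(x)|^2=\frac{C_0}\pi\int_\R\frac{e^{-\beta d(y)}}{\cosh(x-y)}\dd y\leq C_1e^{-d(x)}\qquad\qquad(x\in\R),$$
where $C_1$ depends only on $\beta$ and $C_0$. Take an integer $l\geq(C_0+C_1)/4$ and set $B(z)=\prod_i\tanh^l\frac{z-x_i}2$. Then $|B|=1$ on $\partial\Sigma$ and $|B|^2\leq\exp(-4le^{-d})$ on $\R$. So the form with weights $W_1,v_1$, evaluated at $B\Omega g$, is at most the form with weights $W,v$, evaluated at $g$. The subspace $B\Omega H^2(\Sigma)$ has codimension at most $3l$, and \eqref{rule} applies.
\end{proof}

The next proof is in the spirit of the near-circularity arguments of rational approximation, see Trefethen \cite{Tre}.

\begin{proof}[Proof of Lemma \ref{leB}]
Let $L=\gamma^{-1}\log\Lambda\geq1$ and $\psi(z)=\sqrt\Lambda\,(2\cosh\frac z2)^{-\gamma}$. On $\partial\Sigma$ we have
$$|\psi|^2=w(x):=\Lambda(2\cosh x)^{-\gamma}.$$
By Lemma \ref{leP} with $d(x)=|x|$, it suffices to prove that $n(\psi^2,1)=\gamma L^2/\pi^2+O(1)$.

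\emph{Step 1: an identity.} Let $V\geq0$, $V\not\equiv0$, be either a Schwartz function or a periodic Lipschitz function. In the periodic case, the integrals and sums in this step are taken over one period. There is a function $\theta$, holomorphic on $\Sigma$, continuous on $\overline\Sigma$ and real on $\R$, whose imaginary part is bounded and equals $\pm V/2$ on $\R\pm i\pi/2$. It is obtained by Fourier synthesis, $\theta'$ being the image of $V$ under the multiplier $t/(2\sinh\frac{\pi t}2)$. On the real line,
$$\theta'(x)=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{V(y)\dd y}{\cosh^2(x-y)}>0,\qquad\qquad\int\theta'\dd x=\frac1\pi\int V\dd x.$$
By the maximum principle, $\Im\theta\neq0$ in $\Sigma\setminus\R$. So the zeros $x_i$ of $\cos\theta$ in $\Sigma$ are real and simple. Put $\Theta(x)=\exp\big(2i\theta(x+\frac{i\pi}2)\big)$. Then
\begin{equation}\label{modulus}
|\Theta|=e^{-V},\qquad\qquad|2\cos\theta(x\pm\tfrac{i\pi}2)|^2=e^{V}|1+\Theta|^2.
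\end{equation}

In the Schwartz case, let $F\in H^2(\Sigma)$ and put $c_i=0$. In the periodic case, assume that $\cos\theta$ has the period of $V$. Let $F$ have this period and be meromorphic near $\overline\Sigma$, with at most simple poles at the $x_i$, of residues $c_i$. In both cases we claim that
\begin{equation}\label{residue}
\int|2F\cos\theta|^2\dd x=4\pi\sum_i\theta'(x_i)|c_i|^2+2\Re\int(1+\Theta)F(x+\tfrac{i\pi}2)\overline{F(x-\tfrac{i\pi}2)}\dd x.
\end{equation}
Indeed, the integrand on the left is the holomorphic function $(1+e^{2i\theta})FF^\#+(1+e^{-2i\theta})FF^\#$. We move the whole integral to the upper boundary. We then move the second summand to the lower boundary, crossing simple poles with residues $2i\theta'(x_i)|c_i|^2$. The two resulting integrals are complex conjugates, which gives \eqref{residue}.

\emph{Step 2: the upper bound.} Take $V=\log(1+w)$. Since $V\leq\gamma(L-|x|)_++e^{-\gamma|L-|x||}$, the function $\cos\theta$ has at most $\gamma L^2/\pi^2+C$ zeros. As $V$ is a Schwartz function, $\theta'$ decays rapidly, uniformly in $\overline\Sigma$, and $\theta$ has real limits at the two ends. We add a real constant to $\theta$ so that $\cos\theta$ has nonzero limits there. By \eqref{modulus}, $\cos\theta$ does not vanish on $\partial\Sigma$.

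If $g\in H^2(\Sigma)$ vanishes at all the $x_i$, it follows that $F=\psi g/(2\cos\theta)\in H^2(\Sigma)$. From \eqref{residue} and \eqref{modulus} we get
$$\int_\R\psi^2|g|^2\dd x\leq\int_{\partial\Sigma}|1+\Theta||F|^2=\int_{\partial\Sigma}\frac{w|g|^2}{e^V|1+\Theta|}\leq\int_{\partial\Sigma}\frac{w|g|^2}{e^V-1}=\int_{\partial\Sigma}|g|^2.$$
Hence $n(\psi^2,1)\leq\gamma L^2/\pi^2+C$.

\emph{Step 3: the lower bound.} By monotonicity in $\Lambda$, we may assume that $n_1=\gamma L^2/\pi^2$ is a positive even integer. Take $V(x)=\gamma\operatorname{dist}(x,L+2L\mathbb Z)$. Then $\theta(z+2L)=\theta(z)+\pi n_1$, so $\cos\theta$ has period $2L$ and has $n_1$ zeros $x_i$ per period. The elliptic functions with periods $2L$ and $i\pi$, having at most simple poles at these points, form a space of dimension $n_1$. Fix a complement of the constants in this space, and let $F\neq0$ belong to it. Then some $c_i$ is nonzero, and $F(x+\frac{i\pi}2)=F(x-\frac{i\pi}2)$.

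Put $f=2F\cos\theta$. We use \eqref{residue}, \eqref{modulus} and the inequality $(1+|\Theta|)\Re(1+\Theta)\geq|1+\Theta|^2$, valid for $|\Theta|\leq1$. They give
\begin{equation}\label{periodic}
\int_{-L}^L|f|^2\dd x>\sum_\pm\int_{-L}^L\frac{|f(x\pm\frac{i\pi}2)|^2}{e^V+1}\dd x.
\end{equation}
To return to $H^2(\Sigma)$, fix an integer $l\geq\gamma+2$ and set
$$\chi(z)=\frac1{(1+e^{z-L})(1+e^{-z-L})},\qquad\qquad g=\frac{\chi^lf}\psi\in H^2(\Sigma).$$
On $\partial\Sigma$ we have
$$(1-e^{-4L})|\chi|^2=\frac1{1+e^{2(x-L)}}-\frac1{1+e^{2(x+L)}},$$
and the translates of this function by $2L\mathbb Z$ add up to $1$. Thus \eqref{periodic} reads $\int_\R W_1|g|^2>\int_{\partial\Sigma}v_1|g|^2$, where
$$W_1=\psi^2\chi^{-2l}\mathbf 1_{[-L,L]},\qquad\qquad v_1=(1-e^{-4L})\,|\chi(x+\tfrac{i\pi}2)|^{2-2l}\,\frac{w}{e^V+1}.$$

Let $d$ be the distance to $\{-L,0,L\}$ and let $\beta=\min(\gamma,2)>1$. We have $W_1\leq\psi^2\exp(4le^{-d})$. For $|x|\leq L$,
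$$v_1\geq(1-e^{-4L})\,(1+e^{-2|x|})^{-\gamma}\,(1+e^{-\gamma(L-|x|)})^{-1}.$$
For $|x|>L$ we have $|\chi|^{-2}\geq e^{2d}$ on $\partial\Sigma$, as well as $w\geq2^{-\gamma}e^{-\gamma d}$ and $V\leq\gamma d$. There $v_1\geq C^{-1}e^{2d}$. In both regions, therefore, $v_1\geq v_2:=\exp(-C_0e^{-\beta d})$, with $C_0$ independent of $L$. We have shown that $n(W_1,v_2)\geq n_1-1$. Lemma \ref{leP} now yields $n(\psi^2,1)\geq n_1-C$, which completes the proof.
\end{proof}

\end{document}
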